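# The Population behind the Representative Agent: Martingale Representation under Common Noise and Tsirelson's Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becherer and Hesse describe the noise in a mean-field game by two axioms on a representative agent: a Brownian motion and a random measure represent her martingales, and the common filtration is immersed in hers. We ask whether these axioms pass to a population of $N$ conditionally independent agents. Immersion does. Martingale representation can fail, and the jump BSDE of a two-player hedging game can then have no bounded solution. We identify all the missing martingales as sums of jumps at stopping times of the common noise. They occur if and only if the agent's filtration contains a non-strong solution of a finite-dimensional Tsirelson equation driven by commonly observed orthogonal matrices. In particular, representation for two agents implies representation for any number. For naturally generated filtrations with bounded jump intensity there is no obstruction, and we classify all common noises that the axioms permit.

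## 1 Introduction

We determine when the information structure of a mean-field game with common noise extends from the representative agent to the population she stands for. Becherer and Hesse [BH] deliberately leave the common filtration $\mathbb F^0$ unspecified. They require that it contains the Brownian motion $W$ and is immersed in the agent's filtration $\mathbb F$, and that $W$ and a random measure $\mu$ have the weak predictable representation property in $\mathbb F$. No idiosyncratic noise is singled out. A population therefore consists of copies of $\mathbb F$ that are independent given the common noise. To treat its game by backward SDEs with jumps (JBSDEs), one has to know whether $W$ and the agents' jumps represent all martingales of the population.

We obtain four results. (i) Every square-integrable population martingale is the sum of stochastic integrals and of explicitly described jumps at common stopping times (Theorem 3.2.1). (ii) Such jumps exist exactly when the agent's filtration has a *Tsirelson factor*, a condition that does not involve $N$ (Theorem 3.2.2). (iii) This can happen under all assumptions of [BH] (Example 6.1). It cannot happen if $\mathbb F$ is generated by initial information, $W$ and finitely many jumps (Theorem 3.2.3). (iv) For such filtrations with bounded intensity, every admissible common noise arises from a predictable thinning and relabelling of the marks of $\mu$ (Theorem 7.1).

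The proof of the main theorem has two steps. Given the common noise, the agents are independent, so a martingale orthogonal to each of them can move only at fixed times. By immersion, these conditionally fixed times are stopping times of the common noise. At such a time, we read any new information of the population as the kernel of a conditionally Hilbert–Schmidt operator. Orthonormal bases of one of its spectral subspaces, chosen at successive times, then solve Tsirelson's equation. This second step adapts the argument of Furstenberg [Fu] and Zimmer [Zi] that an extension of ergodic systems is either relatively weakly mixing or has a nontrivial isometric factor.

Immersion is the usual compatibility condition in mean-field games with common noise [CD]. Jumps carrying both common and private information appear in the portfolio games of [BH, BS]. Martingale representation in enlarged filtrations has mostly been studied for enlargement by random times, see [JSo], or by an independent filtration. The closest result we know is Di Tella's theorem [DT] that weak representation is inherited by the join of two independent filtrations. This is the case of trivial common noise (Remark 5.3). We know of no earlier criterion for conditionally independent filtrations.

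Tsirelson's equation [Ts, Yo] is a classical instance of the failure to exchange intersections and joins of $\sigma$-fields [vW]. Leuridan [Le] relates that failure to independent complements of immersed filtrations. It is well known that two solutions of the equation with the same noise keep a constant relative position. What is new here is the converse, that this mechanism is the only obstruction to representation. Failure of the exchange alone is not an obstruction (Example 6.3).

Section 2 fixes the setting, and Section 3 constructs the population and states the main theorem. Sections 4 and 5 prove it. Section 6 contains examples, Section 7 the classification, and the appendix two lemmas on $\sigma$-fields.

## 2 Preliminaries

We first describe stochastic integrals through their jumps and then state the two axioms. Our reference for the general theory is [JS].

### 2.1 Stochastic basis and stochastic integrals

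Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions on $[0,T]$. We assume that $\mathcal F=\mathcal F_T$ is the completion of a standard Borel $\sigma$-field. Filtrations and martingales are extended constantly to $[T,\infty]$. We write $\mathcal M_0^2(\mathbb F)$ for the square-integrable martingales null at zero.

The basis carries a $d$-dimensional Brownian motion $W$ and an integer-valued random measure $\mu$ on $(0,T]\times E$, where $E=\mathbb R^\ell\setminus\{0\}$. Its compensator is $\nu$, and $\tilde\mu=\mu-\nu$. Let $\beta_t$ be the mark of $\mu$ at time $t$, with $\beta_t=0$ if there is no point.

We call a process *mark-determined* if on $(0,T]$ it is indistinguishable from $\Phi(t,\beta_t)$ for a $\mathcal P(\mathbb F)\otimes\mathcal B(\mathbb R^\ell)$-measurable function $\Phi$. Here $\mathcal P(\mathbb F)$ is the predictable $\sigma$-field. These processes form an algebra that contains the predictable processes and is closed under pointwise limits.

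**Lemma 2.1.** *A martingale $M\in\mathcal M^2_0(\mathbb F)$ has the form $\int Z\,dW+U*\tilde\mu$ if and only if $M^c$ is an integral of $W$ and $\Delta M$ is mark-determined. These martingales form a closed stable subspace $\mathcal S(\mathbb F,\mu)$.*

*Proof.* By [JS, II.1.25–27], $U*\tilde\mu$ is the purely discontinuous local martingale whose jump process is $U(t,\beta_t)\mathbf 1_{\{\beta_t\neq0\}}$ minus its predictable projection. This process is mark-determined. Conversely, let $\Delta M_t=\Phi(t,\beta_t)$. Since $\Delta M$ has predictable projection zero, $U=\Phi-\Phi(\cdot,0)$ gives $M^d=U*\tilde\mu$. Stability is clear. Closedness follows because a convergent sequence in $\mathcal M_0^2$ has a subsequence that converges uniformly almost surely. ∎

### 2.2 Assumptions on the common noise

The following are Assumptions 2.4 and 2.6 of [BH]. They are in force throughout.

**Assumption 2.2** (representation). $\mathcal M_0^2(\mathbb F)=\mathcal S(\mathbb F,\mu)$.

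**Assumption 2.3** (immersion). The common filtration $\mathbb F^0$ satisfies the usual conditions and $\mathbb F^W\subseteq\mathbb F^0\subseteq\mathbb F$. Every $\mathbb F^0$-martingale is an $\mathbb F$-martingale.

We put $\mathcal C=\mathcal F^0_T$. A *common time* is an $\mathbb F^0$-stopping time with values in $(0,\infty]$.

Two further conditions are imposed only where stated. The intensity is *bounded* if $\nu(dt,E)\le c\,dt$ for a constant $c$, as follows from [BH, Assumption 2.1]. The filtration $\mathbb F$ is *natural* if it is generated by $\mathcal F_0$, $W$ and $\mu$. Generated filtrations always include the usual augmentation.

Recall that a subfiltration $\mathbb H$ is immersed in $\mathbb K$ if and only if $\mathbb E[X|\mathcal H_T]$ is $\mathcal H_t$-measurable for all $t$ and all $X\in L^\infty(\mathcal K_t)$. Optional sampling then shows that $\mathcal K_\tau$ and $\mathcal H_T$ are conditionally independent given $\mathcal H_\tau$, for every $\mathbb H$-stopping time $\tau$. Hence
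$$\mathbb E[X\,|\,\mathcal D\vee\mathcal H_T]=\mathbb E[X\,|\,\mathcal D\vee\mathcal H_\tau]\qquad\text{for }X\in L^1(\mathcal K_\tau),\ \mathcal D\subseteq\mathcal K_\tau. \tag{2.1}$$

**Lemma 2.4.** *Let $\mathbb H$ be immersed in $\mathbb K$. Let $L$ be a square-integrable $\mathbb K$-martingale such that $LM$ is a $\mathbb K$-martingale for every bounded $\mathbb H$-martingale $M$. Then $L$ is a martingale for $(\mathcal K_t\vee\mathcal H_T)_t$, and hence for its right-continuous regularization.*

*Proof.* For $X\in L^\infty(\mathcal H_T)$ put $M_t=\mathbb E[X|\mathcal H_t]=\mathbb E[X|\mathcal K_t]$. Then $\mathbb E[L_TX|\mathcal K_t]=L_tM_t=\mathbb E[L_tX|\mathcal K_t]$. A monotone class argument concludes. ∎

## 3 The population and its martingales

In this section we construct the $N$-agent basis and state the main theorem, together with its consequence for the hedging game.

Fix $N\ge2$. Let $\kappa$ be a regular conditional distribution of $\mathbb P$ given $\mathcal C$. We equip $\Omega^N$ with the completion of $\mathbb E[\kappa^{\otimes N}]$, again denoted by $\mathbb P$. Every object on $\Omega$ has $N$ copies, marked by superscripts $i=1,\dots,N$. The copies of a $\mathcal C$-measurable variable agree almost surely, so the agents share $W$ and $\mathbb F^0$. The $\sigma$-fields $\mathcal F_T^i$ are conditionally independent given $\mathcal C$. Thus, for $X_i\in L^\infty(\mathcal F^i_T)$ and $\mathcal C\subseteq\mathcal D_i\subseteq\mathcal F^i_T$,
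$$\mathbb E\Big[\prod_iX_i\,\Big|\,\bigvee_i\mathcal D_i\Big]=\prod_i\mathbb E[X_i\,|\,\mathcal D_i]. \tag{3.1}$$

For an $\mathbb F^0$-stopping time $\tau$ we write
$$\mathcal J_\tau=\mathcal F^1_\tau\vee\dots\vee\mathcal F^N_\tau .$$
The *population filtration* $\mathbb G$ is given by $\mathcal G_t=\bigcap_{s>t}\mathcal J_s$. It carries the random measure $\boldsymbol\mu$ with mark process $\boldsymbol\beta=(\beta^1,\dots,\beta^N)$, whose compensator we denote by $\boldsymbol\nu$. By Lemma A.1, the filtrations $\mathbb F^0,\mathbb F^1,\dots,\mathbb F^N$ are immersed in $\mathbb G$, and every common time $\tau$ satisfies
$$\mathcal G_{\tau-}\subseteq\mathcal J_\tau\subseteq\mathcal G_\tau=\bigcap_{k\ge1}\mathcal J_{\tau_k},\qquad\text{where }\tau_k:=\tau+1/k. \tag{3.2}$$

So the population inherits Assumption 2.3. Whether it inherits Assumption 2.2 depends on the following objects.

**Definition 3.1.** Let $\tau$ be a common time.

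1. A *germ jump* at $\tau$ is a process $X\mathbf 1_{[\tau,\infty)}$ with $X\in L^2(\mathcal G_\tau)$ and $\mathbb E[X|\mathcal J_\tau]=0$.
2. A *Tsirelson factor* at $\tau$ consists of an integer $m\geq 1$, vectors $V_k\in L^2(\mathcal F_{\tau_k};\mathbb R^m)$ and $\mathcal F^0_{\tau_k}$-measurable orthogonal matrices $O_k$, for $k\ge1$, such that
$$V_k=O_kV_{k+1}\ \text{ for all }k,\qquad \mathbb E[V_1\,|\,\mathcal F_\tau\vee\mathcal C]=0,\qquad \mathbb P(V_1\ne0)>0. \tag{3.3}$$

A germ jump is a $\mathbb G$-martingale, because $\mathbb E[X|\mathcal G_{\tau-}]=0$. Let $\mathcal T\subseteq\mathcal M^2_0(\mathbb G)$ be the closed linear span of all germ jumps.

A Tsirelson factor involves the representative agent alone. Just after $\tau$ she observes a vector that is moved only by the common noise. Yet neither the whole common noise nor her information at $\tau$ predicts its position.

**Theorem 3.2.** *Let $N\ge2$.*

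1. *There is an orthogonal decomposition $\mathcal M_0^2(\mathbb G)=\mathcal S(\mathbb G,\boldsymbol\mu)\oplus\mathcal T$. In particular, every continuous martingale in $\mathcal M_0^2(\mathbb G)$ is an integral of $W$.*
2. *The following are equivalent:*

   *(a) $W$ and $\boldsymbol\mu$ have the weak representation property in $\mathbb G$.*

   *(b) $\mathcal G_\tau=\mathcal J_\tau$ for every common time $\tau$.*

   *(c) The representative agent has no Tsirelson factor.*

   *In particular, if (a) holds for one $N\geq2$, then it holds for all $N$.*
3. *These conditions hold if $\mathbb F$ is natural and $\mu$ has almost surely finitely many points.*

We now turn to the $N$-player version of the game in [BH], with $\mathbb G$-predictable strategies and a bounded market price of risk $\varphi$. Player $i$ has liability $B^i$ and compares her result, with weight $\rho^i$, to the average of the others. She can copy their trades, so her best response reduces to hedging
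$$\xi=B^i-\frac{\rho^i}{N-1}\sum_{j\ne i}B^j.$$
Let her risk aversion $\alpha>0$ be $\mathcal G_0$-measurable with $\alpha$ and $1/\alpha$ bounded, and put $g(u)=(e^{\alpha u}-1-\alpha u)/\alpha$. The JBSDE of [BH, Proposition 3.11] for this problem is
$$dY_t=\Big(Z_t\varphi_t+\frac{|\varphi_t|^2}{2\alpha}\Big)dt-\int g(U_t(e))\,\boldsymbol\nu(dt,de)+Z_t\,dW_t+\int U_t(e)\,\tilde{\boldsymbol\mu}(dt,de),\qquad Y_T=\xi. \tag{3.4}$$
We call a solution *bounded* if $Y$ and $U$ are bounded and $Z$ is square integrable.

**Corollary 3.3.** *Suppose that the intensity is bounded. Then (3.4) has a bounded solution for every $\xi\in L^\infty(\mathcal G_T)$ if and only if there is no Tsirelson factor.*

Both statements are proved at the end of Section 5.

## 4 Decomposition of population martingales

We begin with the martingales that are orthogonal to every single agent. The next proposition uses only immersion and conditional independence.

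**Proposition 4.1.** *Let $L\in\mathcal M^2_0(\mathbb G)$ be strongly orthogonal to all bounded $\mathbb F^i$-martingales, for $i=1,\dots,N$. Then there are common times $S_n$ with disjoint graphs such that*
$$L=\sum_n\Delta L_{S_n}\mathbf 1_{[S_n,\infty)}.$$
*Each summand is a $\mathbb G$-martingale, and the series converges in $\mathcal M_0^2(\mathbb G)$.*

*Proof.* Let $\mathbb K^i$ be the right-continuous regularization of $(\mathcal G_t\vee\mathcal F^i_T)_t$. By Lemma 2.4, $L$ is a $\mathbb K^i$-martingale for every $i$. Note that $\mathcal C\subseteq\mathcal K^i_0$.

*Step 1: removing the jumps at common times.* Let $A$ be an increasing càdlàg version of $A_t=\mathbb E[[L]_t\,|\,\mathcal C]$. By a monotone class argument,
$$\mathbb E\Big[\int h\,d[L]\,\Big|\,\mathcal C\Big]=\int h\,dA\qquad\text{for all }\mathcal C\otimes\mathcal B([0,T])\text{-measurable }h\ge0. \tag{4.1}$$
By immersion, $A$ is $\mathbb F^0$-adapted. Its jumps are therefore exhausted by common times $S_n$ with disjoint graphs.

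Each $S_n$ is positive and $\mathcal K_0^i$-measurable, hence $\mathbb K^i$-predictable. So the processes $\Delta L_{S_n}\mathbf 1_{[S_n,\infty)}$ are orthogonal $\mathbb K^i$-martingales, and their sum converges. They are $\mathbb G$-adapted and thus also $\mathbb G$-martingales.

Let $R$ be $L$ minus this sum. It is a martingale for $\mathbb G$ and for every $\mathbb K^i$. Writing $A^c$ for the continuous part of $A$, we obtain from (4.1)
$$\mathbb E[(R_t-R_s)^2\,|\,\mathcal C]=A^c_t-A^c_s,\qquad s\le t. \tag{4.2}$$
In particular $t\mapsto R_t$ is continuous in $L^2$, so $R_t$ is $\mathcal J_t$-measurable.

*Step 2: the remainder vanishes.* Let $X=X_1\cdots X_N$, where $X_i$ is $\mathcal F_T^i$-measurable and $|X_i|\le1$. Such products are total in $L^2(\mathcal G_T)$, so it suffices to show $\mathbb E[R_TX]=0$.

Put $M^i_t=\mathbb E[X_i\,|\,\mathcal F^i_t\vee\mathcal C]$. Take a deterministic partition $(t_k)$ of $[0,T]$, and write $\delta_k$ for the increment over $(t_{k-1},t_k]$. By (3.1),
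$$\mathbb E[R_TX]=\sum_k\mathbb E\Big[\delta_kR\,\prod_i\big(M^i_{t_{k-1}}+\delta_kM^i\big)\Big].$$
Expand the product. A term containing at most one increment is $\mathcal K^i_{t_{k-1}}$-measurable for some $i$, and so it is orthogonal to $\delta_kR$. The other terms together are bounded by $3^N\sum_{i<j}|\delta_kM^i||\delta_kM^j|$.

Let $v_k^i=\mathbb E[(\delta_kM^i)^2|\mathcal C]$. Then $\sum_kv^i_k\le1$, and hence $\sum_k(v^i_kv^j_k)^{1/2}\le 1$. Conditional independence, the conditional Cauchy–Schwarz inequality and (4.2) give
$$|\mathbb E[R_TX]|\le3^N\sum_{i<j}\mathbb E\Big[\sum_k(\delta_kA^c)^{1/2}(v^i_kv^j_k)^{1/2}\Big]\le 3^NN^2\,\mathbb E\Big[\max_k(\delta_kA^c)^{1/2}\Big].$$
The right side tends to zero with the mesh, by continuity of $A^c$ and dominated convergence. ∎

We now add Assumption 2.2.

**Proposition 4.2.** *The orthogonal complement of $\mathcal S:=\mathcal S(\mathbb G,\boldsymbol\mu)$ in $\mathcal M_0^2(\mathbb G)$ is $\mathcal T$.*

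*Proof.* Let $M\in\mathcal S$ and let $X\mathbf 1_{[\tau,\infty)}$ be a germ jump. Their inner product is $\mathbb E[X\Delta M_\tau]$. By Lemma 2.1, $\Delta M_\tau$ is measurable for $\mathcal G_{\tau-}\vee\sigma(\boldsymbol\beta_\tau)\subseteq\mathcal J_\tau$. Hence the inner product vanishes, and $\mathcal T\perp\mathcal S$.

For the converse we first show that, for every common time $\tau$,
$$X\mathbf 1_{\{t=\tau\}}\text{ is mark-determined for }(\mathbb G,\boldsymbol\mu)\text{ whenever }X\text{ is }\mathcal J_\tau\text{-measurable.} \tag{4.3}$$
If $X\in L^\infty(\mathcal F^i_\tau)$, then $X\mathbf 1_{[\tau,\infty)}$ is the sum of an element of $\mathcal M^2_0(\mathbb F^i)$ and a predictable process. Its jumps are mark-determined by Assumption 2.2. Taking products over $i$ and using the monotone class theorem gives (4.3).

Now let $L\perp\mathcal S$. Since $\mathcal S$ is stable, $L$ is strongly orthogonal to it. By immersion, Assumption 2.2 and Lemma 2.1, $\mathcal S$ contains every $\mathcal M_0^2(\mathbb F^i)$. So Proposition 4.1 applies to $L$.

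Put $X_n=\mathbb E[\Delta L_{S_n}|\mathcal J_{S_n}]$. The process $X_n\mathbf 1_{[S_n,\infty)}$ differs from the $n$-th summand of $L$ by a germ jump, so it is a martingale. It has finite variation, and by (4.3) it belongs to $\mathcal S$. Its inner product with $L$ is therefore
$$0=\mathbb E[\Delta L_{S_n}X_n]=\mathbb E[X_n^2].$$
Thus every summand of $L$ is a germ jump, and $L\in\mathcal T$. ∎

## 5 Tsirelson factors and proof of the main theorem

It remains to decide when germ jumps exist. The next two propositions do so for a fixed common time $\tau$.

**Proposition 5.1.** *If there is a Tsirelson factor at $\tau$, then $\mathcal G_\tau\ne\mathcal J_\tau$.*

*Proof.* Agents 1 and 2 share the matrices $O_k$. Hence the scalar product $X=V^1_k\cdot V_k^2$ does not depend on $k$, and it is $\mathcal G_\tau$-measurable by (3.2). By (3.1) and (3.3), $\mathbb E[X|\mathcal J_\tau\vee\mathcal C]=0$. With $\Sigma=\mathbb E[V_1V_1^\top|\mathcal C]$ we also have $\mathbb E[X^2|\mathcal C]=\operatorname{tr}(\Sigma^2)$, which is not almost surely zero. So $X$ is not $\mathcal J_\tau$-measurable. ∎

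**Proposition 5.2.** *If $\mathcal G_\tau\ne\mathcal J_\tau$, then there is a Tsirelson factor at $\tau$.*

*Proof.* We use the following consequence of (2.1) and (3.1), which is checked on products. Conditioning on $\bigvee_i\mathcal D_i$, where each $\mathcal D_i$ is $\mathcal C$, $\mathcal F^i_\tau\vee\mathcal C$ or $\mathcal F^i_T$, maps $L^2(\mathcal J_{\tau_k})$ into itself. Conditioning on $\mathcal F^1_T$ maps it into $L^2(\mathcal F^1_{\tau_k})$.

*Step 1: a kernel.* Choose a bounded $\mathcal G_\tau$-measurable $X'$ that is not $\mathcal J_\tau$-measurable. Let $Q_i$ be the conditional expectation given $\mathcal F_\tau^i\vee\bigvee_{j\ne i}\mathcal F^j_T$. By (3.1) and (2.1),
$$Q_1\cdots Q_NX'=\mathbb E[X'|\mathcal J_\tau\vee\mathcal C]=\mathbb E[X'|\mathcal J_\tau]\ne X'.$$
After relabelling the agents, $X:=X'-Q_1X'$ is therefore nonzero. It is $\mathcal J_{\tau_k}$-measurable for every $k$ and satisfies $Q_1X=0$. We rescale so that $|X|\le1$.

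*Step 2: an operator.* Let $\mathcal R=\bigvee_{j\geq2}\mathcal F^j_T$. For $f,h\in L^2(\mathcal F^1_T)$ define
$$\langle f,h\rangle=\mathbb E[fh|\mathcal C],\qquad Kf=\mathbb E\big[X\,\mathbb E[Xf|\mathcal R]\,\big|\,\mathcal F^1_T\big].$$
Then $K$ is a self-adjoint contraction on $L^2(\mathcal F_T^1)$, and
$$\langle f,Kf\rangle=\mathbb E\big[\,\mathbb E[Xf|\mathcal R]^2\,\big|\,\mathcal C\big]. \tag{5.1}$$
So $K$ is nonnegative. It is nonzero, since otherwise $X$ would be orthogonal to all products. It has three further properties.

- It commutes with multiplication by $L^\infty(\mathcal C)$ and leaves each $L^2(\mathcal F^1_{\tau_k})$ invariant.
- Its range lies in $L^2(\mathcal F^1_{\tau_k}\vee\mathcal C)$ for every $k$. This follows from (3.1), because $X\,\mathbb E[Xf|\mathcal R]$ is $\mathcal F^1_{\tau_k}\vee\mathcal R$-measurable.
- Its range is orthogonal to $L^2(\mathcal F^1_\tau\vee\mathcal C)$, because $Q_1X=0$.

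Choose $\varepsilon>0$ such that the spectral projection $P=\mathbf 1_{[\varepsilon,1]}(K)$ is nonzero. Its range $\mathcal V$ is contained in the range of $K$, and $P$ inherits the first property. Hence $\mathcal V$ is a closed $L^\infty(\mathcal C)$-module, and
$$\mathcal V_k:=PL^2(\mathcal F^1_{\tau_k})=\mathcal V\cap L^2(\mathcal F^1_{\tau_k}).$$
By the second property, $\mathcal V=PL^2(\mathcal F^1_{\tau_k}\vee\mathcal C)$. So for every $k$, the closed $L^\infty(\mathcal C)$-module generated by $\mathcal V_k$ is all of $\mathcal V$. Applying the spectral bound to $\mathbf 1_Df$ for $D\in\mathcal C$ also gives
$$\langle f,Kf\rangle\ge\varepsilon\langle f,f\rangle,\qquad f\in\mathcal V. \tag{5.2}$$

*Step 3: adapted bases.* Fix $k$ and a dense sequence $(f_a)$ in $\mathcal V_k$. Define recursively
$$h_a=f_a-\sum_{b<a}\langle f_a,e^k_b\rangle e^k_b,\qquad D^k_a=\{\langle h_a,h_a\rangle>0\},\qquad e^k_a=\mathbf 1_{D^k_a}\langle h_a,h_a\rangle^{-1/2}h_a .$$
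By (2.1), all coefficients are $\mathcal F^0_{\tau_k}$-measurable. Truncating them and passing to the limit shows that $e^k_a\in\mathcal V_k$. Since $\mathcal V_k$ generates $\mathcal V$,
$$\langle e^k_a,e^k_b\rangle=\mathbf 1_{\{a=b\}}\mathbf 1_{D^k_a},\qquad f=\sum_a\langle f,e^k_a\rangle e^k_a\quad\text{for all }f\in\mathcal V. \tag{5.3}$$

By conditional independence, the same orthogonality relations hold given $\mathcal R$ in place of $\mathcal C$. Bessel's inequality thus yields $\sum_a\mathbb E[Xe_a^k|\mathcal R]^2\le\mathbb E[X^2|\mathcal R]\le1$. Together with (5.1) and (5.2), this bounds the conditional dimension:
$$m_k:=\sum_a\mathbf 1_{D^k_a}\le1/\varepsilon .$$
Moreover, (5.3) gives $m_k=\sum_{a,b}\langle e^k_a,e^{k+1}_b\rangle^2=m_{k+1}$.

*Step 4: the equation.* Since $\mathcal V\neq\{0\}$, there is $m\ge1$ such that $D=\{m_1=m\}$ has positive probability. This event belongs to every $\mathcal F^0_{\tau_k}$. On $D$, let $V_k$ list the $m$ variables $e^k_a$ with $\mathbf 1_{D^k_a}=1$, in order of increasing $a$, and let $O_k=\mathbb E[V_kV_{k+1}^\top|\mathcal C]$. Off $D$, put $V_k=0$ and $O_k=I$.

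The components of $V_k$ lie in $\mathcal V_k$, and $O_k$ is $\mathcal F^0_{\tau_k}$-measurable by (2.1). By (5.3), $V_k=O_kV_{k+1}$ and $\mathbb E[V_kV_k^\top|\mathcal C]=\mathbf 1_DI$. Hence $O_kO_k^\top=I$ and $\mathbb P(V_1\neq0)>0$. The third property of $K$ gives $\mathbb E[V_1|\mathcal F^1_\tau\vee\mathcal C]=0$. ∎

*Proof of Theorem 3.2.* Part 1 follows from Proposition 4.2, since the elements of $\mathcal T$ are purely discontinuous. It shows that (a) is equivalent to $\mathcal T=\{0\}$, which is (b). Propositions 5.1 and 5.2 show that (b) and (c) are equivalent.

For part 3, suppose that $(V_k,O_k)$ is a Tsirelson factor at $\tau$. The probability that $\mu$ has no point in $(\tau,\tau+2/k]$ tends to one. On this event, Lemma A.2 shows that $V_1=O_1\cdots O_{k-1}V_k$ agrees with an $\mathcal F_\tau\vee\mathcal C$-measurable vector. Hence $V_1$ is itself $\mathcal F_\tau\vee\mathcal C$-measurable, which contradicts (3.3). ∎

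*Proof of Corollary 3.3.* By immersion, $\boldsymbol\mu$ has total intensity at most $Nc$. The generator is therefore Lipschitz for bounded $U$. The usual Itô–Gronwall estimate, which needs no representation property, shows that bounded solutions are unique on every interval $[\tau\wedge T,T]$.

Suppose that (c), and thus (a), holds. We use truncation as in [Be]. Replace $g(u)$ by $g_n(u)=g((-n)\vee u\wedge n)$, so that $0\le g_n\le g$. Picard iteration gives a solution. Removing $Z\varphi$ by Girsanov's theorem shows that $Y$ is bounded and that $Y\ge-\|\xi\|_\infty-T\big\||\varphi|^2/(2\alpha)\big\|_\infty$. The drift of $e^{\alpha Y}$ is
$$e^{\alpha Y_{t-}}\Big(\tfrac12|\alpha Z_t+\varphi_t|^2dt+\alpha\int(g-g_n)(U_t(e))\,\boldsymbol\nu(dt,de)\Big)\ge0,$$
so $Y\le\|\xi\|_\infty$. These bounds do not depend on $n$, and $|U|\le2\|Y\|_\infty$ almost everywhere. For large $n$ the truncation is inactive.

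Conversely, suppose that a bounded solution $Y^\xi$ exists for every $\xi$. Let $\tau$ be a common time and $X\in L^\infty(\mathcal G_\tau)$. Uniqueness on $[\tau\wedge T,T]$ gives $X=Y^X_\tau-Y^0_\tau$. Both terms are measurable for $\mathcal G_{\tau-}\vee\sigma(\boldsymbol\beta_\tau)\subseteq\mathcal J_\tau$. Hence (b) holds. ∎

**Remark 5.3.** Propositions 4.1, 4.2 and 5.2 use neither that the agents are identically distributed nor that $W$ is common. Let $\mathbb F^1,\dots,\mathbb F^N$ be any separable filtrations that are conditionally independent given $\mathcal C$, with $\mathbb F^0$ immersed in each. Suppose that each has weak representation with respect to its own semimartingale. In the definition of $\mathcal S$, replace the integrals of $W$ by the stable space generated by the continuous martingale parts. The same proofs show that the join has weak representation unless some $\mathbb F^i$ has a Tsirelson factor. This covers private Brownian motions.

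If $\mathbb F^0$ is trivial, then $\tau$ and the $O_k$ are deterministic. The vector $V_1$ is then $\mathcal F^i_\tau$-measurable, so no factor exists. This recovers the theorem of [DT] for separable filtrations.

## 6 Examples

The first example shows that the obstruction occurs within the setting of [BH]. The second shows that Theorem 3.2.3 needs finitely many jumps. The third shows that finite dimension is essential in Definition 3.1. In all three, $T=3$ and $\tau=1$.

**Example 6.1** (a two-player JBSDE without bounded solution). We use the rotation-invariant transform of planar Brownian motion studied by Stroock and Yor [SY]. Let $\mathbb F$ be generated by a complex Brownian motion $\Gamma$ and an independent Poisson process $\Lambda$ of rate one. Let $\mu$ be the jump measure of $\Lambda$. For $t>1$ put $R_t=\Gamma_t-\Gamma_1$ and $V(t)=R_t/|R_t|$, and define
$$W_t=\Gamma_{t\wedge1}+\int_1^{t\vee1}\overline{V(s)}\,d\Gamma_s .$$
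Let $\mathbb F^0$ be generated by $W$ and $\Lambda$.

The process $W$ is a planar $\mathbb F$-Brownian motion, and $d\Gamma=V\,dW$ after time 1. So Assumption 2.2 holds. Assumption 2.3 holds because the increments of $(W,\Lambda)$ are independent of the $\mathbb F$-past. Assumption 2.1 of [BH] holds as well.

We have $d|R|^2=2|R|\,d\operatorname{Re}W+2\,dt$. This squared Bessel equation has pathwise uniqueness, so $|R|$ is $\mathbb F^0$-adapted. Since $dR/R=dW/|R|$,
$$V(t)=V(s)\exp\Big(\mathrm i\int_s^t\frac{d\operatorname{Im}W_r}{|R_r|}\Big),\qquad1<s\le t .$$
A fixed rotation of $R$ preserves its law and leaves $W$ and $\Lambda$ unchanged. Hence $V(t)$ is uniform on the circle and independent of $\mathcal C$, which contains $\mathcal F_1$. So $V_k=V(1+1/k)$ is a Tsirelson factor with $m=2$.

For two agents, $V^2(t)=e^{\mathrm i\Theta}V^1(t)$ for all $t>1$. The angle $\Theta$ is uniform on $(-\pi,\pi]$, $\mathcal G_1$-measurable and independent of $\mathcal G_{1-}\subseteq\mathcal C$.

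Now take $\alpha=1$, $\varphi=0$, a constant $\rho\in(0,1)$, and the liability
$$B=\chi\,\mathbf 1_{\{\Lambda_3>\Lambda_2\}},\qquad\chi=\operatorname{sgn}\operatorname{Re}V(2).$$
The mean-field game has a unique equilibrium by [BH, Theorem 3.8]. We claim that for $N=2$, equation (3.4) with $\xi=B^1-\rho B^2$ has no bounded solution.

On $[2,3]$, a solution is $Y_t=\log\mathbb E[e^\xi|\mathcal G_t]$ with $Z=0$. It satisfies
$$Y_2=\psi(\chi^1-\rho\chi^2),\qquad\psi(x)=\log\big(e^{-1}+(1-e^{-1})e^x\big).$$
This is a function of $\Theta$ and $R^1_2$. On $[1,2]$, the martingale $Y_t=\mathbb E[Y_2|\mathcal G_t]$ is therefore an integral of $\Gamma^1$, hence of $W$, and it continues the solution with $U=0$.

Given $\mathcal G_1$, the signs $\chi^1$ and $\chi^2$ differ with probability $|\Theta|/\pi$. Writing $\psi_{\rm e}(x)=\frac12(\psi(x)+\psi(-x))$, we get
$$Y_1=\Big(1-\frac{|\Theta|}{\pi}\Big)\psi_{\rm e}(1-\rho)+\frac{|\Theta|}{\pi}\,\psi_{\rm e}(1+\rho).$$
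Since $\psi_{\rm e}$ is even and strictly convex, $Y_1$ is a nonconstant function of $\Theta$. By uniqueness on $[1,3]$, any bounded solution on $[0,3]$ takes this value at time 1. But such a solution has no jump at time 1, so its value there is $\mathcal G_{1-}$-measurable. This is a contradiction.

The example concerns the equation, which lacks a germ jump at time 1. It does not assert that the two-player game has no equilibrium.

**Example 6.2** (infinitely many jumps). This is a Poisson form of the two-valued Tsirelson equation. Let $\mathbb F$ be generated by $W$ and an independent Poisson measure $\mu$ with rate $dt/(t-1)$ on $(1,3]$ and fair marks $\pm1$. Then $\mathbb F$ is natural and satisfies Assumption 2.2.

For $t>1$ let $V(t)$ be the most recent mark. Replace each point $(t,e)$ of $\mu$ by $(t,eV(t-))$. The resulting measure has the same compensator, so it is an $\mathbb F$-Poisson measure. Together with $W$ it generates an immersed filtration $\mathbb F^0$.

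The ratio $V(t)/V(s)$ is the product of the common marks in $(s,t]$. Reversing all marks of $\mu$ reverses $V$ and leaves the common noise unchanged. So $V_k=V(1+1/k)$ is a Tsirelson factor with $m=1$.

**Example 6.3** (failure of exchange without a Tsirelson factor). We use a random walk in random scenery, cf. [Me]. Take $W$ and $\mu$ as in Example 6.2, and let them generate $\mathbb F^0$. Let $\eta_3\in\{0,1\}^{\mathbb Z}$ be an independent sequence of fair bits. Define $(\eta_t)_{1<t\le3}$ backwards by requiring that each point of $\mu$ shifts $\eta$ by its mark. Let $\mathbb F$ be generated by $W$, $\mu$ and $\eta$.

For each $r>1$, the variable $\eta_r$ is independent of $\mathcal C$, and $\mathcal F_t=\mathcal F_t^0\vee\sigma(\eta_r)$ for $t\ge r$. So immersion holds, and representation holds on $[r,3]$.

To obtain Assumption 2.2, it remains to show $\mathcal F_1=\mathcal F_1^W$. Let $f$ be bounded, and let $X$ be a bounded functional of $W$ and $\mu|_{(r,3]}$. As $r$ varies, the products $Xf(\eta_r)$ are total in $L^2$. For $1<t<r$,
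$$\mathbb E[Xf(\eta_r)|\mathcal F_t]=\mathbb E[X|\mathcal F^W_t]\,(P_sf)(\eta_t),\qquad s=\log\frac{r-1}{t-1},$$
where $(P_s)$ is the semigroup of symmetric random shifts at rate one. It is self-adjoint, and ergodicity of the shift implies that it fixes only constants. By the spectral theorem, $P_sf\to\mathbb E[f(\eta_r)]$ in $L^2$ as $s\to\infty$. Letting $t\downarrow1$ gives $\mathcal F_1=\mathcal F_1^W$.

The population is the same model with alphabet $\{0,1\}^N$. So it has the representation property, and by Theorem 3.2 there is no Tsirelson factor. Nevertheless $\bigcap_{t>1}(\mathcal F_t\vee\mathcal C)\ne\mathcal F_1\vee\mathcal C$, since $\eta_3$ is measurable for the left side and independent of the right side.

## 7 Classification of the common noise

We return to the general setting and ask which filtrations $\mathbb F^0$ the axioms permit. In the examples of [BH], the common jumps are obtained by keeping some marks, or some coordinates of the marks. For natural models this is the general form, provided that the selection may depend predictably on the agent's private history.

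Let $\gamma$ be a real $\mathcal P(\mathbb F)\otimes\mathcal B(E)$-measurable function. We write $\mu^\gamma$ and $\nu^\gamma$ for the images of $\mathbf 1_{\{\gamma\neq0\}}\mu$ and $\mathbf 1_{\{\gamma\ne0\}}\nu$ under $(t,e)\mapsto(t,\gamma_t(e))$. Then $\nu^\gamma$ is the $\mathbb F$-compensator of $\mu^\gamma$. Points of $\mu$ with $\gamma=0$ are called *private*.

**Theorem 7.1.** *Suppose that the intensity is bounded.*

1. *There is a $\gamma$ such that $\mu^\gamma$ is $\mathbb F^0$-optional, $\nu^\gamma$ is $\mathbb F^0$-predictable, and $W$ and $\mu^\gamma$ have the weak representation property in $\mathbb F^0$.*
2. *If $\mathbb F$ is natural, then for this $\gamma$ the filtration $\mathbb F^0$ is generated by $\mathcal F_0^0$, $W$ and $\mu^\gamma$.*
3. *Conversely, take any $\gamma$, and let $\mathbb H$ be generated by a sub-$\sigma$-field of $\mathcal F_0$, by $W$ and by $\mu^\gamma$. If $\nu^\gamma$ is $\mathbb H$-predictable, then $\mathbb H$ is immersed in $\mathbb F$.*

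*Proof.* 1. Take bounded $\mathbb F^0$-martingales $M^n$ whose terminal values are dense in $L^2(\mathcal C)$. By Assumptions 2.2 and 2.3,
$$M^n=M^n_0+\int Z^n\,dW+U^n*\tilde\mu .$$
Let $\gamma$ be the sequence $(U^n)_n$, encoded by a Borel isomorphism $\mathbb R^{\mathbb N}\to\mathbb R$ that fixes zero. Since $\nu$ is continuous in time, $\mu^\gamma$ is the encoded jump measure of $(M^n)_n$. So it is $\mathbb F^0$-optional, and by immersion its $\mathbb F^0$-compensator is $\nu^\gamma$.

The density $Z^n=d[M^n,W]/dt$ has an $\mathbb F^0$-predictable version. Lemma 2.1 gives $M^n-M_0^n\in\mathcal S(\mathbb F^0,\mu^\gamma)$, and the claim follows by density.

2. Let $\mathbb H\subseteq\mathbb F^0$ be the generated filtration. Let $S_0=0$, and let $S_1,S_2,\dots$ be the successive jump times of $\mu^\gamma$, which are eventually infinite. Fix $n$. Let $\nu^{\rm p}=\mathbf 1_{\{\gamma=0\}}\nu$ and
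$$D_t=\mathbf 1_{\{\text{no private point in }(S_n,t]\}}\exp\big(\nu^{\rm p}((S_n,t]\times E)\big).$$
This is a bounded $\mathbb F$-martingale of finite variation that jumps only at private points. By part 1 it is strongly orthogonal to all bounded $\mathbb F^0$-martingales. Lemma 2.4 therefore gives
$$\mathbb E[D_T\,|\,\mathcal F_{S_n}\vee\mathcal C]=1. \tag{7.1}$$

Let $t<u$, $X\in L^\infty(\mathcal F^0_t)$ and $G=\{S_n\le t,\ u<S_{n+1}\}$. By Lemma A.2, $X$ agrees on $G\cap\{D_T>0\}$ with a bounded $\mathcal F_{S_n}\vee\mathcal F^W_u$-measurable variable $X'$. The event $G\cap\{X\ne X'\}$ belongs to $\mathcal F_{S_n}\vee\mathcal C$, and $D_T$ vanishes on it. By (7.1) it is null. Conditioning on $\mathcal C$ gives
$$X=\mathbb E[X'|\mathcal C]\quad\text{on }G, \tag{7.2}$$
and the right side is $\mathcal F^0_{S_n}\vee\mathcal F^W_u$-measurable by (2.1).

We now show by induction that $\mathcal F^0_{S_n}\subseteq\mathcal H_{S_n}$. This is clear for $n=0$. Suppose it holds up to $n$. Then (7.2) shows that $X\mathbf 1_G$ is $\mathcal H_u$-measurable. Letting $u\downarrow t$ and adding the earlier intervals, we find that
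$$X\mathbf 1_{\{t<S_{n+1}\}}\text{ is }\mathcal H_t\text{-measurable for all }t\text{ and all }X\in L^\infty(\mathcal F_t^0). \tag{7.3}$$
Hence $\mathcal F^0_{S_{n+1}-}\subseteq\mathcal H_{S_{n+1}}$. The variables $M^j_{S_{n+1}}$ generate $\mathcal F^0_{S_{n+1}}$, and their jumps are functions of the mark of $\mu^\gamma$. This completes the induction. Letting $n\to\infty$ in (7.3) gives $\mathbb F^0=\mathbb H$.

3. We use Jacod's uniqueness theorem ([Ja], [JS, III.1.26]). It states that, on the filtration generated by an initial $\sigma$-field and a non-explosive marked point process, a probability is determined by its restriction to the initial $\sigma$-field and by the compensator.

Fix $t$. Let $X>0$ be $\mathcal F_t$-measurable, with $X$ and $1/X$ bounded and $\mathbb E[X|\mathcal H_t]=1$. Put $\mathbb P'=X\cdot\mathbb P$. The increments of $W$ after $t$ are independent of $\mathcal F_t$, so $\mathbb P'=\mathbb P$ on $\mathcal H_t\vee\mathcal F_T^W$.

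For Borel sets $C$, consider the processes $(\mu^\gamma-\nu^\gamma)((t,s]\times C)$, $s\ge t$. By Lemma 2.4 applied to $\mathbb F^W$, they are $\mathbb P$-martingales for $(\mathcal F_s\vee\mathcal F^W_T)_{s\geq t}$. They are also $\mathbb P'$-martingales, since $X$ is $\mathcal F_t$-measurable. The measure $\nu^\gamma$ is predictable for the filtration generated on $[t,T]$ by $\mathcal H_t\vee\mathcal F^W_T$ and $\mu^\gamma$. So it is the compensator in that filtration under both measures.

Jacod's theorem gives $\mathbb P'=\mathbb P$ on $\mathcal H_T$, that is, $\mathbb E[X|\mathcal H_T]=1$. By normalization and linearity, $\mathbb E[X|\mathcal H_T]=\mathbb E[X|\mathcal H_t]$ for all $X\in L^\infty(\mathcal F_t)$. This is immersion. ∎

## References

[BS] P. Bank and G. Sedrakjan. How much should we care about what others know? Jump signals in optimal investment under relative performance concerns. arXiv:2503.16039.

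[Be] D. Becherer. Bounded solutions to backward SDEs with jumps for utility optimization and indifference hedging. *Ann. Appl. Probab.* 16 (2006).

[BH] D. Becherer and S. Hesse. Common noise by random measures: Constructing mean-field equilibria for competitive investment and hedging. arXiv:2408.01175, version of November 2026.

[CD] R. Carmona and F. Delarue. *Probabilistic Theory of Mean Field Games with Applications II.* Springer, 2018.

[DT] P. Di Tella. On the propagation of the weak representation property in independently enlarged filtrations: The general case. arXiv:2003.11636.

[Fu] H. Furstenberg. Ergodic behavior of diagonal measures and a theorem of Szemerédi on arithmetic progressions. *J. Analyse Math.* 31 (1977).

[Ja] J. Jacod. Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete* 31 (1975).

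[JS] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes.* 2nd ed., Springer, 2003.

[JSo] M. Jeanblanc and S. Song. Martingale representation property in progressively enlarged filtrations. arXiv:1203.1447.

[Le] C. Leuridan. Complementability and maximality in different contexts: ergodic theory, Brownian and poly-adic filtrations. arXiv:1802.03757.

[Me] I. Meilijson. Mixing properties of a class of skew-products. *Israel J. Math.* 19 (1974).

[SY] D. W. Stroock and M. Yor. Some remarkable martingales. *Séminaire de Probabilités XV*, Springer, 1981.

[Ts] B. S. Tsirelson. An example of a stochastic differential equation having no strong solution. *Theory Probab. Appl.* 20 (1975).

[vW] H. von Weizsäcker. Exchanging the order of taking suprema and countable intersections of $\sigma$-algebras. *Ann. Inst. H. Poincaré B* 19 (1983).

[Yo] M. Yor. Tsirel'son's equation in discrete time. *Probab. Theory Related Fields* 91 (1992).

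[Zi] R. J. Zimmer. Ergodic actions with generalized discrete spectrum. *Illinois J. Math.* 20 (1976).

## A Appendix

**Lemma A.1.** *The filtrations $\mathbb F^0,\dots,\mathbb F^N$ are immersed in $\mathbb G$, and (3.2) holds for every common time $\tau$.*

*Proof.* Let $i\geq 1$ and $X_j\in L^\infty(\mathcal F^j_t)$. By (3.1),
$$\mathbb E\Big[\prod_jX_j\,\Big|\,\mathcal F^i_T\Big]=X_i\prod_{j\ne i}\mathbb E[X_j|\mathcal C],$$
which is $\mathcal F^i_t$-measurable by Assumption 2.3. By a monotone class argument and right-continuity, $\mathbb E[X|\mathcal F_T^i]$ is $\mathcal F^i_t$-measurable for all $X\in L^\infty(\mathcal G_t)$. So $\mathbb F^i$, and with it $\mathbb F^0$, is immersed in $\mathbb G$.

For $A\in\mathcal J_s$ we have $A\cap\{s\le\tau\}\in\mathcal J_\tau$, as one checks on generators. For $A\in\mathcal G_t$, the event $A\cap\{t<\tau\}$ is the union of these events over rational $s>t$. Since $\tau>0$, this gives $\mathcal G_{\tau-}\subseteq\mathcal J_\tau$. Applying the same inclusion to $\tau_k$, we obtain
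$$\mathcal G_\tau\subseteq\mathcal G_{\tau_k-}\subseteq\mathcal J_{\tau_k}\subseteq\mathcal G_{\tau_k}.$$
Right-continuity of $\mathbb G$ completes the proof. ∎

**Lemma A.2.** *Let $\mathbb F$ be natural, let $S$ and $S'$ be stopping times, and let $\varepsilon>0$. On the event $\{S\le S',\ \mu((S,S'+\varepsilon]\times E)=0\}$, every $\mathcal F_{S'}$-measurable variable $X$ agrees with a variable that is measurable for $\mathcal F_S\vee\sigma(S',W_{\cdot\wedge(S'+\varepsilon)})$. The latter can be chosen bounded if $X$ is.*

*Proof.* We have $\mathcal F_{S'}\subseteq\mathcal F_{(S'+\varepsilon)-}$. As in Lemma A.1, this $\sigma$-field is contained in the one generated by the events $A\cap\{s\le S'+\varepsilon\}$, where $A$ is determined by $\mathcal F_0$ and by $W$ and $\mu$ up to time $s$. Hence $X=f(\omega,\mu|_{(0,S'+\varepsilon]})$ for a jointly measurable $f$ whose first argument carries the $\sigma$-field $\mathcal F_0\vee\sigma(S',W_{\cdot\wedge(S'+\varepsilon)})$. If $X$ is bounded, $f$ can be taken bounded. The variable $f(\omega,\mu|_{(0,S]})$ has the required properties. ∎
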